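\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfs}{\boldsymbol{s}}
\newcommand{\bfp}{\boldsymbol{p}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Row-Constrained DNA Synthesis of Large Unordered Pools: A Sharp Threshold for Full Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In row-constrained DNA synthesis, strands of length $L$ grow on an array with $n$ strands per row. Each cycle offers one of $q$ symbols, and at most one strand per row may accept it, so at least $nL$ cycles are needed. We ask when this bound can be attained if the strands of an unordered pool may be assigned to the rows freely. For fixed $n\ge2$ and a pool of about $2^{\beta L}$ uniformly random strands, of which a vanishing fraction may be discarded, we prove a sharp threshold. If $2n\ge q+2$ and $\beta$ exceeds a constant $\beta_0(q)<\log_2q$, then $(n+o(1))L$ cycles of the periodic synthesis sequence suffice. If $2n\le q+1$, then a linear overhead remains for every $\beta$ and every synthesis sequence, even one chosen from the pool. For DNA the threshold is three strands per row, and one can take $\beta_0=3/2$. Above the threshold, and for $\beta_0<\beta<\log_2q$, the information rate equals that of a row-constrained machine offering all symbols in every cycle. When an even number $\rho$ of strands per row may advance and $\beta$ is close to $\log_2q$, the optimal time is $(\max\{(q+1)/2,n/\rho\}+o(1))L$. For every $\beta>0$, we give a multi-letter formula for the optimal time under the periodic sequence. The main construction couples $q+1$ renewal processes, with gaps uniform on $\{1,\ldots,q\}$, so that exactly two of them renew at every step.
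\end{abstract}

\section{Introduction}
Writing is the costly step of DNA-based storage~\cite{Church,Goldman}. An array synthesizer grows many strands at once by running through a \emph{synthesis sequence}. Each cycle offers one nucleotide, and selected strands append it. The number of cycles is the basic measure of cost. Under the periodic sequence over $q$ symbols, a random strand of length $L$ needs about $(q+1)L/2$ cycles~\cite{Lenz}.

To model interference between nearby sites, Moav, Gabrys, and Yaakobi~\cite{MGY1} introduced an $m\times n$ array in which at most $\rho$ strands per row advance in a cycle. Their main case is $\rho=1$. They closed by asking how such a machine should be programmed under the periodic sequence, and how strands should be encoded to minimize the maximum synthesis time. In~\cite{MGY2} they studied two random strands in one row and found a loss that scheduling cannot remove. For $q=2$, even the best offline schedule takes at least $2.03L-o(L)$ cycles on average, rather than $2L$.

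These works take the content of a row as given. However, once the strands leave the array they form an unordered pool, and the reader never learns which of them shared a row. The writer may therefore choose the placement at no cost in information. We determine what this freedom is worth, in the standard regime where the pool has about $2^{\beta L}$ strands~\cite{Heckel}.

There are two evident lower bounds on the number of cycles per position. A typical strand needs $(q+1)/2$, and the load of a row is $n/\rho$. The following results hold for fixed $n\ge2$ and $L\to\infty$. The first three concern uniformly random pools from which a vanishing fraction of the strands may be discarded.
\begin{enumerate}
\item \emph{The threshold} (Theorem~\ref{thm:threshold}). Let $\rho=1$. If $2n\ge q+2$ and $\beta$ is close enough to $\log_2q$, then the periodic sequence attains $n$ cycles per position. If $2n\le q+1$, then no synthesis sequence attains either lower bound, for any $\beta$.
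\item \emph{Several advances per row} (Theorem~\ref{thm:rho}). For even $\rho$ and $\beta$ close enough to $\log_2q$, the larger of the two lower bounds is the exact answer. For odd $\rho$ the same holds outside one interval of values of $n$.
\item \emph{All pool sizes} (Theorem~\ref{thm:formula}). For every $\beta>0$, the optimal time under the periodic sequence is the value of an optimal transport problem with an information constraint.
\item \emph{Coding} (Theorem~\ref{thm:rate}). Let $\rho=1$. For some $\beta<\log_2q$, the machine stores information as fast as a row-constrained machine that offers all $q$ symbols in every cycle, if and only if $2n\ge q+2$. Here no strand is discarded.
\end{enumerate}
Table~\ref{tab:dna} lists the values for the DNA alphabet.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Optimal number of cycles per position for $q=4$, with free placement and $\beta$ close enough to $2$.}
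\label{tab:dna}
\begin{tabular}{||c||c|c|c|c|c|c||}
\hline
$n$ & $2$ & $3$ & $4$ & $5$ & $6$ & $12$\\ \hline\hline
$\rho=1$ & in $(2.5,3]$ & $3$ & $4$ & $5$ & $6$ & $12$\\ \hline
$\rho=2$ & $2.5$ & $2.5$ & $2.5$ & $2.5$ & $3$ & $6$\\ \hline
$\rho=4$ & $2.5$ & $2.5$ & $2.5$ & $2.5$ & $2.5$ & $3$\\ \hline
\end{tabular}
\end{table}

The mechanism is easiest to see for three DNA strands. Cut $ACGTACGT\ldots$ into the pairs $AC$ and $GT$. During each pair one strand rests, and the other two take the two nucleotides in random order. The resting strand is chosen uniformly from the two that did not rest during the previous pair. No cycle is wasted, and yet each strand, viewed alone, is uniformly random after its first symbol. A large random pool can be split almost entirely into triples that resemble this process. The main difficulty is to build such a process for every $q$ with only $\lceil q/2\rceil+1$ strands, which is the fewest possible.

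Short rows need very large pools. For three DNA strands per row under the periodic sequence, $\beta>3/2$ suffices and $\beta\ge0.62$ is necessary, which is far beyond present pools. For long rows the requirement falls to $\beta=O(q\log n/n)$ (Claim~\ref{claim:beta}).

Section~\ref{sec:def} gives the model and reviews earlier work. Section~\ref{sec:place} reduces placement to a coupling problem, and Section~\ref{sec:constr} constructs the couplings. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:main} derives the main theorems.

\section{Definitions and Problem Statement}\label{sec:def}
\subsection{Definitions and Preliminaries}
Throughout, $q\ge2$, $n\ge2$, and $\rho\ge1$ are fixed integers, and logarithms are binary. We write $[n]=\{1,\ldots,n\}$, $\Sigma_q=\{0,\ldots,q-1\}$, and
$$\mu=\frac{q+1}{2}.$$
Entropy is denoted by $H$, and the binary entropy function by $H_2$. The periodic sequence $\bfp_q$ offers the symbol $(t-1)\bmod q$ in cycle $t$.

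\begin{definition}
An \emph{embedding} of $\bfx\in\Sigma_q^L$ in a sequence $\bfs$ is a list of cycles $t_1<\cdots<t_L$ with $s_{t_i}=x_i$. Its \emph{gaps} are $g_i=t_i-t_{i-1}$, where $t_0=0$. A \emph{row} is a tuple $X=(\bfx_1,\ldots,\bfx_n)$ of strands. It \emph{fits} in $\bfs$ if its strands have embeddings that together use each cycle at most $\rho$ times. The length of the shortest prefix of $\bfp_q$ in which $X$ fits is denoted by $T(X)$.
\end{definition}

Let $X\circ X'$ be the strand-by-strand concatenation of two rows. One can write the symbols one at a time, and one can wait for the start of a period between $X$ and $X'$. Hence
\begin{gather}
\frac1\rho\sum_j|\bfx_j|\le T(X)\le q\sum_j|\bfx_j|,\label{eq:trivial}\\
T(X\circ X')\le T(X)+q+T(X').\label{eq:concat}
\end{gather}

\begin{example}
Let $q=n=2$ and $\rho=1$, and take the strands $00,01,10,11$. The rows $(00,01)$ and $(10,11)$ need $5$ and $6$ cycles. The rows $(00,11)$ and $(01,10)$ need only $4$ cycles each.
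\end{example}

We use the following theorem on hypergraph matchings.

\begin{theorem}[Kahn~\cite{Kahn}]\label{thm:kahn}
For every $n$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Let the edges of an $n$-uniform hypergraph have weights $\omega(e)\ge0$. Suppose that the edges through any vertex have total weight at most $1$, and that the edges through any two distinct vertices have total weight at most $\eta$. Then the hypergraph has at least $(1-\varepsilon)\sum_e\omega(e)$ pairwise disjoint edges.
\end{theorem}

\subsection{Problem Statement}
Given $\beta>0$, the array has $m=\lceil2^{\beta L}\rceil$ rows and $M=mn$ cells. A \emph{random pool} is a list of $M$ independent uniform strands from $\Sigma_q^L$. Rows formed from the pool are \emph{disjoint} if they use different entries of the list.

\begin{definition}\label{def:tau}
A number $\lambda$ is \emph{achievable} if, for every $\delta>0$, the following holds with probability tending to $1$ as $L\to\infty$: the random pool contains at least $(1-\delta)m$ disjoint rows that fit in the prefix of $\bfp_q$ of length $\lfloor(\lambda+\delta)L\rfloor$. Let $\tau(\beta)=\tau_{n,\rho}(\beta)$ be the infimum of the achievable numbers. Define $\tau^*(\beta)$ in the same way, with the prefix of $\bfp_q$ replaced by any sequence of that length. This sequence may depend on the pool, but it is common to all rows.
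\end{definition}

Clearly $n/\rho\le\tau^*(\beta)\le\tau(\beta)$. We say that $(n,\rho)$ is \emph{saturated at $\beta$} if $\tau_{n,\rho}(\beta)=n/\rho$.

\begin{problem}\label{prob:time}
Find $\tau(\beta)$ and $\tau^*(\beta)$, and decide which pairs $(n,\rho)$ are saturated at some $\beta<\log q$.
\end{problem}

In the coding problem, a message is a set of $M$ distinct strands, and all of them must be synthesized. Let $N(L,T)$ count the $M$-subsets of $\Sigma_q^L$ that can be partitioned into $m$ rows fitting in the first $T$ symbols of $\bfp_q$. Let $N^*(L,T)$ be the count when each set may use its own synthesis sequence of length $T$.

\begin{definition}
For $\rho=1$ and $0<\beta<\log q$, the \emph{information rate}, in bits per row per cycle, is
$$R(\beta)=\limsup_{L\to\infty}\ \max_T\frac{\log N(L,T)}{mT}.$$
The rate $R^*(\beta)$ is defined from $N^*$ in the same way.
\end{definition}

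Since $T\ge nL$ and $\log\binom{q^L}{M}=ML(\log q-\beta+o(1))$,
\begin{equation}\label{eq:full}
R(\beta)\le R^*(\beta)\le\log q-\beta.
\end{equation}
A machine that offers every symbol in every cycle (the case $w=q$ of~\cite{MGY1}) writes any row in $nL$ cycles. Its rate under the row constraint is therefore exactly $\log q-\beta$.

\begin{problem}\label{prob:rate}
Decide for which $q$ and $n$ equality holds in~\eqref{eq:full} for some $\beta$.
\end{problem}

\subsection{Previous Work}
Lenz et al.~\cite{Lenz} found the information rate without a row constraint. The work~\cite{MGY1} extended it to $w$ symbols per cycle, defined the array model, and gave a dynamic program for a given array. For two independent random strands in a row, \cite{MGY2} showed that the best online policy without look-ahead takes $(q+3)L/2$ cycles to leading order. For $q=2$, it placed the offline optimum between $2.03L$ and $7L/3$, and gave a code with $18$ redundant bits and time at most $8L/3+1$. Our results do not conflict with these bounds, because we choose the rows and measure redundancy relative to unordered pools.

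Grouping strands has been studied for other costs. Makarychev et al.~\cite{Mak} split a pool into batches with separate synthesis sequences. Border minimization places similar probes next to each other; see~\cite{Border} and its references.

The closest probabilistic work is on avoidance couplings, introduced by Angel et al.~\cite{Angel} and studied further in~\cite{Bates}. There, random walks keep their individual laws but never collide. Our grouping of symbols into pairs, and our use of a forced pattern in the converse, have counterparts in~\cite{Angel}. Chains of displacements, which appear in our queue, also occur in multispecies juggling~\cite{Bump}. Optimal transport with an information constraint is studied in~\cite{Bai}. The second-moment computation in Section~\ref{sec:place} follows the multivariate covering lemma~\cite{EGK}.

\section{Optimal Placement}\label{sec:place}
This section expresses $\tau(\beta)$ in terms of a single random row.

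\subsection{Couplings}
For a random row $X=(X_1,\ldots,X_n)$ with strands of fixed lengths, and for $S\subseteq[n]$, let
$$D(X_S)=\sum_{j\in S}|X_j|\log q-H(X_S).$$
This is the divergence of $X_S$ from independent uniform strands. It is convex in the law of $X$, and additive under concatenation of independent rows.

\begin{definition}
A \emph{$B$-coupling} is a random row in which every strand is uniform on $\Sigma_q^B$. It is \emph{$\beta$-admissible} if $D(X)\le(n-1)\beta B$. Its \emph{cost} is $(\E\,T(X)+q)/B$.
\end{definition}

Permuting the strands at random preserves the cost and does not increase $D$. Thus a coupling may be assumed exchangeable. The next lemma is a form of Han's inequality~\cite{Han}.

\begin{lemma}\label{lem:han}
If $X$ is an exchangeable $\beta$-admissible $B$-coupling, then $D(X_S)\le(|S|-1)\beta B$ for every nonempty $S$.
\end{lemma}
\begin{IEEEproof}
Let $d_k=D(X_{[k]})$. The increments $d_{k+1}-d_k=B\log q-H(X_{k+1}\mid X_{[k]})$ are nondecreasing in $k$, and $d_1=0$. Hence $d_k/(k-1)\le d_n/(n-1)$ for $2\le k\le n$.
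\end{IEEEproof}

\subsection{A Formula for the Synthesis Time}
We first show that a large pool can imitate any admissible coupling.

\begin{lemma}\label{lem:cover}
Let $X$ be a $\beta$-admissible $B$-coupling of cost $\lambda$, let $0<\delta<1$, and let $m=m(L)\ge2^{\beta L}$. With probability tending to $1$, a list of $mn$ independent uniform strands contains at least $(1-\delta)m$ disjoint rows with $T\le(\lambda+\delta)L$.
\end{lemma}
\begin{IEEEproof}
Make $X$ exchangeable, and with probability $\theta=\delta/(2qn)$ replace it by independent strands. By~\eqref{eq:trivial}, the cost is now at most $\lambda+\delta/2$. By convexity, the new coupling is $(\beta-2\gamma)$-admissible, where $\gamma=\theta\beta/2$.

Concatenate $\lfloor L/B\rfloor$ independent copies, and complete the strands to length $L$ with independent uniform symbols. Let $P$ be the resulting law, and let $P_S$ be its marginal on $S$. Put $\Lambda_S=q^{L|S|}P_S$. Let $G$ be the set of rows that satisfy $T\le(\lambda+\delta)L$ and
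$$\Lambda_S\le K_S:=m^{|S|-1}2^{-\gamma L}\quad\text{for all }|S|\ge2.$$
Under $P$, the variable $\log\Lambda_S$ is a sum of $\lfloor L/B\rfloor$ i.i.d.\ terms. By Lemma~\ref{lem:han}, their mean is at most $(|S|-1)(\beta-2\gamma)B$. The law of large numbers and~\eqref{eq:concat} give $P(G)\to1$. For $|S|=1$ we have $\Lambda_S=1$, and we set $K_S=1$.

Split the list into classes $V_1,\ldots,V_n$ of size $m$. Each $e\in V_1\times\cdots\times V_n$ is an edge, and it carries a row $X_e$. Give it the weight
$$\omega(e)=m^{1-n}\Lambda_{[n]}(X_e)\one[X_e\in G].$$
Suppose that $e$ and $e'$ agree exactly in the coordinates $S\ne\emptyset$. Given their common strands, the two weights are independent. Each has conditional mean at most $m^{1-n}\Lambda_S\one[\Lambda_S\le K_S]$. Since $\Lambda_S$ has mean $1$ for independent uniform strands,
$$\E[\omega(e)\omega(e')]\le m^{2-2n}K_S.$$

Let $d(v)$ be the total weight through a vertex $v$, and let $d(u,v)$ be the total weight through two distinct vertices. For a given $S$, at most $m^{2n-|S|-1}$ pairs $(e,e')$ pass through $v$, and at most $m^{2n-|S|-2}$ pass through both $u$ and $v$. Summing over $S$ gives
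$$\E\,d(v)^2\le1+2^{n-\gamma L},\qquad \E\,d(u,v)^2\le\frac{2^{n-\gamma L}}{m}.$$
Also $\E\,d(v)=P(G)$, so $\E(d(v)-1)^2\to0$. In particular, the total weight $\sum_{v\in V_1}d(v)$ is $m(1+o(1))$ in probability.

Fix $\varepsilon>0$, and take $\eta$ from Theorem~\ref{thm:kahn}. Delete every edge through a vertex with $d(v)>1+\varepsilon$, and every edge through a pair with $d(u,v)>\eta$. The deleted weight is at most
$$\frac{1+\varepsilon}{\varepsilon^2}\sum_v(d(v)-1)^2+\frac1\eta\sum_{u\ne v}d(u,v)^2,$$
whose expectation is $o(m)$. The remaining weights, divided by $1+\varepsilon$, satisfy the conditions of Theorem~\ref{thm:kahn}. With probability tending to $1$, we obtain $(1-\varepsilon)^2m/(1+\varepsilon)$ disjoint edges of positive weight. Their rows lie in $G$. Taking $\varepsilon$ small proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:formula}
For all $q,n\ge2$, $\rho\ge1$, and $\beta>0$,
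$$\tau(\beta)=\inf_{B\ge1}\ \min_X\frac{\E\,T(X)+q}{B},$$
where $X$ ranges over the $\beta$-admissible $B$-couplings.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:cover} gives the upper bound on $\tau(\beta)$. Conversely, let $\lambda$ be achievable, fix $\delta>0$, and let $L$ be large. Partition the entire pool into $m$ rows, including the rows of Definition~\ref{def:tau} whenever they exist. Let $X$ be a uniformly chosen row of this partition, in uniformly random order.

Given the pool, each $X_j$ is a uniformly chosen entry of it. Hence $X$ is an $L$-coupling. By~\eqref{eq:trivial},
$$\E\,T(X)\le(\lambda+\delta)L+2\delta qnL.$$
A fixed row is carried, in expectation, by at most $M^nq^{-nL}$ ordered tuples of distinct entries. Each tuple is chosen with probability at most $1/m$. Every value of $X$ therefore has probability at most $M^nq^{-nL}/m$, and
$$D(X)\le\log(M^n/m)\le(n-1)\beta L+O(1).$$
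Replacing $X$ by independent strands with a suitable probability $O(1/L)$ makes it $\beta$-admissible and changes its cost by $o(1)$. Let $L\to\infty$, and then $\delta\to0$.
\end{IEEEproof}

\section{Schedules Without Idle Cycles}\label{sec:constr}
In this section we construct couplings that waste almost no cycles. They must also have enough entropy to be admissible for some $\beta<\log q$.

\subsection{A Queue with Uniform Return Times}
\begin{definition}\label{def:queue}
Let $h\ge2$. The \emph{$h$-queue} has $h+1$ tokens, labeled $1,\ldots,h+1$. They occupy the positions $-1,0,\ldots,h-1$, initially in uniformly random order. The positions $-1$ and $0$ form the \emph{front}. A step has two parts.
\begin{enumerate}
\item Remove the two front tokens, and move every other token from its position $x$ to $x-1$. A fair coin sends one of the removed tokens to position $h-1$. The other one is \emph{held}.
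\item Draw $z$ uniformly from $\{-1,\ldots,h-2\}$, and put the held token at $z$. If $z\ne-1$, the token that was there becomes the held token, and its position is drawn uniformly from $\{-1,\ldots,z-1\}$. Continue in this way until position $-1$ is filled.
\end{enumerate}
Let $F_u$ be the set of the two front tokens after $u$ steps. A \emph{visit} of token $j$ is a step $u\ge1$ with $j\in F_u$.
\end{definition}

\begin{example}
For $h=2$, one token waits at position $1$. In the next step it enters the front, and one of the other two tokens, chosen uniformly, takes its place. This is the resting rule of the introduction. If the resting strands are $3,1,2,1,3,2$, then the twelve cycles of $(ACGT)^3$ may go to the strands
$$1,2,\ \ 3,2,\ \ 1,3,\ \ 2,3,\ \ 2,1,\ \ 3,1.$$
This writes $AACT$, $CTGA$, and $GCTG$.
\end{example}

\begin{lemma}\label{lem:queue}
For each token, the first visit occurs by step $h$. The gaps between consecutive visits are i.i.d.\ uniform on $[h]$, and they are independent of the first visit.
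\end{lemma}
\begin{IEEEproof}
The first draw of a step that falls in $\{-1,\ldots,z\}$ is uniform on this set. So position $z$ is drawn with probability $1/(z+2)$. The position of a single token is therefore a Markov chain with the following transitions.
\begin{itemize}
\item From $x\ge1$, it moves to $x-1$ with probability $\frac{x}{x+1}$, and to each of $-1,\ldots,x-2$ with probability $\frac1{x(x+1)}$.
\item From either front position, it moves to $h-1$ with probability $\frac12$, and to each of $-1,\ldots,h-2$ with probability $\frac1{2h}$.
\end{itemize}
Outside the front the position strictly decreases, which bounds the first visit. The two front positions have the same transitions, which gives the independence. It remains to find the law of a gap.

Let $\pi_x(r)$ be the probability that a token at $x\ge1$ first reaches the front after $r$ steps. It is zero for $r>x$. We show by induction on $x$ that
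$$\pi_x(r)=\frac{2r}{x(x+1)},\qquad1\le r\le x.$$
The case $r=1$ is read from the transitions. For $2\le r\le x$,
\begin{align*}
\pi_x(r)&=\frac{x}{x+1}\,\pi_{x-1}(r-1)+\sum_{y=r-1}^{x-2}\frac{\pi_y(r-1)}{x(x+1)}\\
&=\frac{2(r-1)}{x(x+1)}\Big(\frac{x}{x-1}+\frac1{r-1}-\frac1{x-1}\Big)\\
&=\frac{2r}{x(x+1)}.
\end{align*}
A gap equals $1$ with probability $2\cdot\frac1{2h}=\frac1h$. For $1\le r\le h-1$, it equals $r+1$ with probability
$$\frac{\pi_{h-1}(r)}{2}+\sum_{y=r}^{h-2}\frac{\pi_y(r)}{2h}
=\frac rh\Big(\frac1{h-1}+\frac1r-\frac1{h-1}\Big)=\frac1h.$$
\end{IEEEproof}

\subsection{From the Queue to Strands}
An \emph{$(n,\rho)$-stream} is a random assignment of every cycle of $\bfp_q$ to exactly $\rho$ of $n$ strands. Let $Y_j$ be the infinite word received by strand $j$. Let $Y^{(t)}$ be the row received during the first $t$ cycles.

\begin{lemma}\label{lem:stream}
Suppose that an $(n,\rho)$-stream satisfies the following conditions, for some $\kappa>0$.
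\begin{itemize}
\item[(a)] For each $j$, the symbols of $Y_j$ after the first are i.i.d.\ uniform and independent of the first.
\item[(b)] Almost surely, each strand receives a limiting fraction $\rho/n$ of the cycles.
\item[(c)] $H(Y^{(t)}\mid Y_1)\ge\kappa t-o(t)$.
\end{itemize}
Then $(n,\rho)$ is saturated at every $\beta>\log q-\frac{\kappa n}{\rho(n-1)}$.
\end{lemma}
\begin{IEEEproof}
Let $X_j$ consist of symbols $2,\ldots,B+1$ of $Y_j$. By (a), $X$ is a $B$-coupling. By (b), almost surely $T(X)\le(n/\rho+o(1))B$. Since $T(X)/B$ is bounded, the cost is at most $n/\rho+o(1)$.

Fix $\varepsilon>0$, and let $t=\lfloor(1-\varepsilon)nB/\rho\rfloor$. With probability $1-o(1)$, no strand has received more than $B$ symbols by cycle $t$. In that case $Y^{(t)}$ is determined by $X$, its $n$ lengths, and its first symbols. In every case it can be described with $O(B)$ bits. Hence $H(Y^{(t)}\mid X)=o(B)$, and
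\begin{align*}
H(X)&\ge B\log q+H(X\mid Y_1)\\
&\ge B\log q+H(Y^{(t)}\mid Y_1)-o(B).
\end{align*}
By (c), $D(X)\le(n-1)B\log q-\kappa t+o(B)$. So $X$ is $\beta$-admissible for small $\varepsilon$ and large $B$, and Theorem~\ref{thm:formula} applies.
\end{IEEEproof}

\begin{lemma}\label{lem:basic}
There is $\beta_0(q)<\log q$ such that $(q+1,2)$ and $(\lceil q/2\rceil+1,1)$ are saturated at every $\beta>\beta_0(q)$. For $q=4$, the pair $(3,1)$ is saturated at every $\beta>3/2$.
\end{lemma}
\begin{IEEEproof}
We construct streams and apply Lemma~\ref{lem:stream}. To verify (c), we condition on data $\cF$ that determine $Y_1$. We then find coins that are independent and fair given $\cF$, and that can be read from $\cF$ and $Y^{(t)}$. Their expected number is a lower bound on $H(Y^{(t)}\mid\cF)$, and hence on $H(Y^{(t)}\mid Y_1)$.

\emph{Case 1: $\rho=2$ and $n=q+1$.} Run the $h$-queue with $h=q$, and give cycle $u$ to the strands in $F_u$. Consecutive symbols of a strand differ by a gap modulo $q$, and the mean gap is $n/2$. So Lemma~\ref{lem:queue} gives (a) and (b).

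Let the coin of step $u$ decide whether the smaller label in $F_{u-1}$ goes to position $h-1$. Take this coin from one sequence when $1\in F_{u-1}$, and from a second, independent sequence otherwise. Let $\cF$ consist of the initial order, all position draws, and the first coin sequence. These determine the path of token $1$.

The first visit and all gaps are at most $h$, so the received symbols determine the visits. Thus $Y^{(t)}$ determines $F_1,\ldots,F_t$. Suppose that $1\notin F_{u-1}$ and that the first draw of step $u$ is $-1$ or $0$. This event is determined by $\cF$, and its probability is $(1-\frac2n)\frac2h$. On it, $F_{u-1}\cap F_u$ consists of the token held at the start of the step, which reveals a coin of the second sequence. So (c) holds with $\kappa=(1-\frac2n)\frac2h>0$.

\emph{Case 2: $\rho=1$, $q=2h\ge4$, and $n=h+1$.} Run the $h$-queue. Give cycles $2u-1$ and $2u$ to the two strands in $F_u$. A new fair \emph{order coin} decides whether the smaller label comes first. A strand visiting at step $u$ receives $2((u-1)\bmod h)+b$, where $b\in\{0,1\}$. Given the queue, the bits $b$ of one strand are independent and fair. With Lemma~\ref{lem:queue}, this gives (a). The mean gap is $(h+1)/2$ steps, or $n$ cycles, which gives (b).

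Add to $\cF$ the order coins of the steps with $1\in F_u$. As in Case~1, the received symbols determine the sets $F_u$, and hence the queue coins counted there. They also determine the order coins of the steps with $1\notin F_u$. A step takes two cycles, so (c) holds with
$$\kappa=\Big(1-\frac2n\Big)\Big(\frac12+\frac1h\Big).$$
For $q=4$ this is $1/3$, and the bound of Lemma~\ref{lem:stream} is $3/2$.

\emph{Case 3: $\rho=1$, $q=2h-1\ge3$, and $n=h+1$.} Take the stream of Case~2 over $\Sigma_{q+1}$, and delete every cycle that offers the symbol $q$. The remaining cycles form $\bfp_q$. Deleting all occurrences of one symbol from an i.i.d.\ uniform word leaves an i.i.d.\ uniform word, so (a) holds. Every strand keeps a limiting fraction $q/(q+1)$ of its cycles, so (b) holds.

Let $\cF$ consist of the entire queue and the order coins of the steps $u$ with $1\in F_u$ or $h\mid u$. Then $\cF$ determines how many symbols each strand keeps at each step. Every other order coin can therefore be read at a known place in a known strand. So (c) holds with $\kappa=(1-\frac2n)\frac{h-1}{q}>0$.

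\emph{Case 4: $\rho=1$ and $q=n=2$.} Give the first cycle to a uniformly chosen strand. Each later cycle goes to the owner of the previous cycle with probability $1/3$. The gaps of a strand are i.i.d., and a gap is even with probability $\sum_{i\ge0}\frac49\cdot9^{-i}=\frac12$. This gives (a), and symmetry gives (b).

Cut time into windows of seven cycles, and consider the owner patterns $1222121$ and $1212221$. They have the same endpoints and the same positive probability. They give the same word to strand $1$, and different words of length four to strand $2$. Let $\cF$ record which windows show one of these two patterns, and the owners in all other windows. Given $\cF$, the choices between the two patterns are independent fair coins. They have positive density, so (c) holds with some $\kappa>0$.
\end{IEEEproof}

\subsection{Combining Schedules}
\begin{lemma}\label{lem:combine}
Let $\beta>0$.
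\begin{enumerate}
\item We have $\tau_{n,\rho}(\beta)\le\tau_{n+1,\rho}(\beta)$.
\item Suppose that the pairs $(n_1,\rho_1),\ldots,(n_A,\rho_A)$ are saturated at $\beta$, that $\sum_a\rho_a=\rho$, and that $\sum_an_a\le n$. Then $(n,\rho)$ is saturated at $\beta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For the first part, delete a strand from an exchangeable admissible coupling. Then apply Lemma~\ref{lem:han} and Theorem~\ref{thm:formula}.

For the second part, fix $\varepsilon>0$. For each $a$, choose a $\beta$-admissible $B_a$-coupling of $n_a$ strands whose cost, with $\rho_a$ advances per cycle, is at most $(1+\varepsilon)n_a/\rho_a$. For large $K$, concatenate $\lfloor K\rho_a/(n_aB_a)\rfloor$ independent copies. This group of strands has $\rho_aK-O(1)$ symbols in total. With probability tending to $1$, it is completed within $(1+2\varepsilon)K$ cycles.

Run the groups independently and simultaneously on disjoint sets of strands, leaving any other strands empty. The resulting row $Z$ has $B=\rho K-O(1)$ symbols in total, and $\E\,T(Z)\le(1+3\varepsilon)K$ by~\eqref{eq:trivial}. Group $a$ contributes at most $(1-1/n_a)\beta$ per symbol to $D(Z)$. Hence $D(Z)\le(1-1/n)\beta B$.

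Concatenate $n$ independent copies of $Z$, shifting the strand labels of the $i$-th copy cyclically by $i$. Every strand now has length $B$, and we obtain a $\beta$-admissible $B$-coupling. Its cost is at most $n((1+3\varepsilon)K+q)/B$. Let $K\to\infty$, and then $\varepsilon\to0$.
\end{IEEEproof}

\section{Lower Bounds for Every Synthesis Sequence}\label{sec:lower}
We begin by reducing the task to a count for one fixed sequence.

\begin{lemma}\label{lem:transfer}
Let $\lambda,c>0$. Suppose that, for all large $L$, every $\bfs$ of length $\lfloor\lambda L\rfloor$ has a set $\cE_{\bfs}\subseteq\Sigma_q^L$ of size at most $2^{-cL}q^L$ that contains a strand of every row of length-$L$ strands fitting in $\bfs$. Then $\tau^*(\beta)\ge\lambda$ for every $\beta>0$.
\end{lemma}
\begin{IEEEproof}
If $m/2$ disjoint rows fit in $\bfs$, then $m/2$ entries of the pool lie in $\cE_{\bfs}$. The probability that this happens for some $\bfs$ is at most $q^{\lambda L}\,2^{M}\,2^{-cLm/2}$, which tends to $0$.
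\end{IEEEproof}

Extend a finite sequence $\bfs$ by appending $\bfp_q$, and consider the leftmost embedding of $\bfx$. The \emph{rank} of $x_i$ is the number $k_i\in[q]$ such that $x_i$ is the $k_i$-th distinct symbol to appear after cycle $t_{i-1}$. We have $g_i\ge k_i$. For uniform $\bfx$, each $k_i$ is uniform on $[q]$ given $x_1,\ldots,x_{i-1}$. By Hoeffding's inequality, a sequence of length $(\mu-\varepsilon)L$ contains only an exponentially small fraction of all strands, as is known from~\cite{Lenz}. Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:lower}
\tau^*(\beta)\ge\max\{\mu,n/\rho\}.
\end{equation}

For $\rho=1$, the bound $\mu$ cannot be attained. A typical strand written at full speed sometimes takes $q$ consecutive cycles. Each time, every other strand in its row loses a period. The next lemma makes this precise for an arbitrary synthesis sequence.

\begin{lemma}\label{lem:obstruction}
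There is $c=c(q)>0$ such that the following holds for all large $L$. Every $\bfs$ of length $T=\lfloor(\mu+c)L\rfloor$ has a set $\cE_{\bfs}\subseteq\Sigma_q^L$ of size at most $2^{-cL}q^L$ such that no $\bfx,\bfy\in\Sigma_q^L\setminus\cE_{\bfs}$ have disjoint embeddings in $\bfs$.
\end{lemma}
\begin{IEEEproof}
Extend $\bfs$ by $\bfp_q$. Call a position $t\ge0$ \emph{good} if $s_{t+1},\ldots,s_{t+q}$ are distinct, and \emph{bad} otherwise. Let $b$ be the number of bad positions. All of them are smaller than $T$. If $t-1$ and $t$ are good, then $s_t=s_{t+q}$.

We first choose constants. Put $\gamma=q^{-q-1}/2$ and $\varepsilon=\gamma/4$. Cut a word $r\in[q]^L$ into $\lfloor L/q\rfloor$ consecutive blocks of length $q$, ignoring the remainder. Call $r$ \emph{regular} if $\sum_ir_i\ge(\mu-\varepsilon)L$ and at least $\gamma L$ blocks consist entirely of ones. By Hoeffding's inequality, there is $a>0$ such that at most $2^{-2aL}q^L$ words are irregular, for large $L$. Choose $0<\eta<1/2$ with $2(\mu+1)H_2(\eta)\le a$. Put $\zeta=\eta/(7q^3)$, and require $c\le\min\{a,\varepsilon,\zeta\}$.

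\emph{Case 1: $b\le\eta L$.} Consider any embedding of a strand in the first $T$ cycles. Its \emph{residue word} $r\in[q]^L$ is defined by $r_i\equiv g_i\pmod q$. Call an index $i$ \emph{broken} if $[t_{i-1},t_i-1]$ contains a bad position. At most $b$ indices are broken.

The strand is determined by $r$, the set of broken indices, and the set of their cycles. Indeed, if $i$ is broken, then $x_i=s_{t_i}$ is known. Otherwise, let $i_0<i$ be the last broken index, or $0$ if there is none. The positions $t_{i_0},\ldots,t_i-1$ are good, and $r$ determines $t_i$ modulo $q$. So $x_i=s_u$, where $u\in[t_{i_0}+1,t_{i_0}+q]$ and $u\equiv t_i\pmod q$.

Each residue word thus arises from at most $2^{2TH_2(\eta)}\le2^{aL}$ strands. Let $\cE_{\bfs}$ be the set of strands that have an embedding with an irregular residue word. Then $|\cE_{\bfs}|\le2^{-aL}q^L$. Every embedding of a strand outside $\cE_{\bfs}$ satisfies
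\begin{equation}\label{eq:slack}
\sum_i(g_i-r_i)+(T-t_L)=T-\sum_ir_i\le2\varepsilon L.
\end{equation}

Suppose that $\bfx,\bfy\notin\cE_{\bfs}$ have disjoint embeddings. By~\eqref{eq:slack}, at most $2\varepsilon L$ gaps of $\bfx$ differ from their residues. So at least $(\gamma-2\varepsilon)L=2\varepsilon L$ blocks of $\bfx$ have all their gaps equal to $1$. They occupy disjoint intervals of $q$ consecutive cycles, which $\bfy$ must avoid. A gap $g_i$ of $\bfy$ has room for at most $\lfloor(g_i-1)/q\rfloor=(g_i-r_i)/q$ such intervals. The cycles after the end of $\bfy$ have room for at most $(T-t_L)/q$. By~\eqref{eq:slack} for $\bfy$, there are at most $2\varepsilon L/q$ intervals, a contradiction.

\emph{Case 2: $b>\eta L$.} Let $\cE_{\bfs}$ be the set of all strands that embed in the first $T$ cycles. We show that this set is exponentially small. Take the leftmost embedding of an infinite uniform word, with ranks $k_i$, and put $e_i=g_i-k_i\ge0$. Call $i\in\{0,\ldots,L-1\}$ \emph{exposed} if $[t_i,t_i+q-1]$ contains a bad position.

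If $i$ is exposed, then $e_{i+1}+e_{i+2}>0$ with probability at least $q^{-2}$, given $x_1,\ldots,x_i$. To see this, suppose first that $t_i$ is bad. Then $k_{i+1}=q$ forces $e_{i+1}>0$. Otherwise $t_i$ is good, and some $t\in[t_i+1,t_i+q-1]$ is bad. Then $k_{i+1}=t-t_i$ gives $t_{i+1}=t$, and $k_{i+2}=q$ forces $e_{i+2}>0$.

Define
$$Z_i=\one[e_{i+1}+e_{i+2}>0]-q^{-2}\one[i\text{ is exposed}].$$
Along the even indices, and also along the odd indices, these are bounded submartingale increments. By the inequalities of Azuma and Hoeffding,
\begin{equation}\label{eq:typical}
\sum_{i=0}^{L-1}Z_i\ge-\zeta L,\qquad\sum_{i=1}^Lk_i\ge(\mu-\zeta)L,
\end{equation}
except with probability at most $2^{-a'L}$, where $a'>0$ depends only on $q$.

Suppose that~\eqref{eq:typical} holds and that $t_L\le T$. Then
$$\Delta:=\sum_{i=1}^Le_i+(T-t_L)\le2\zeta L,$$
and the number $J$ of exposed indices is at most $q^2(2\Delta+1+\zeta L)$. At most $T-t_L$ bad positions lie at or after $t_L$. The interval $[t_i,t_{i+1}-1]$ contains at most $e_{i+1}$ positions beyond its first $q$, and its first $q$ are good unless $i$ is exposed. Therefore, for large $L$,
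$$b\le qJ+\Delta\le7q^3\zeta L=\eta L,$$
a contradiction. Hence $|\cE_{\bfs}|\le2^{-a'L}q^L$. Requiring also $c\le a'$ completes the proof.
\end{IEEEproof}

\section{Synthesis Time and Information Rate}\label{sec:main}
\subsection{The Threshold}
We now return to Problem~\ref{prob:time}.

\begin{theorem}\label{thm:threshold}
Let $q,n\ge2$ and $\rho=1$.
\begin{enumerate}
\item If $2n\ge q+2$, then $\tau(\beta)=\tau^*(\beta)=n$ for every $\beta>\beta_0(q)$, where $\beta_0(q)<\log q$. For $q=4$, this holds for every $\beta>3/2$.
\item If $2n\le q+1$, then $\tau^*(\beta)\ge\frac{q+1}2+c(q)>n$ for every $\beta>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The condition $2n\ge q+2$ is equivalent to $n\ge\lceil q/2\rceil+1$. So the first part follows from Lemmas~\ref{lem:basic} and~\ref{lem:combine}. Two strands in a row have disjoint embeddings, so the second part follows from Lemmas~\ref{lem:obstruction} and~\ref{lem:transfer}.
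\end{IEEEproof}

\begin{theorem}\label{thm:rho}
Let $q,n\ge2$, $\rho\ge1$, and $\beta>\beta_0(q)$. Then
$$\tau(\beta)=\tau^*(\beta)=\max\Big\{\frac{q+1}2,\frac n\rho\Big\},$$
except possibly when $\rho$ is odd and $(\rho-1)\mu<n\le\rho\mu$. In that case, $\mu\le\tau^*(\beta)\le\tau(\beta)\le\mu+1/\rho$.
\end{theorem}
\begin{IEEEproof}
The lower bounds are~\eqref{eq:lower}. For the upper bounds we use Lemmas~\ref{lem:basic} and~\ref{lem:combine}.

Let $\rho$ be even. Combining $\rho/2$ copies of $(q+1,2)$ saturates $(n,\rho)$ for all $n\ge\rho\mu$. Monotonicity in $n$ then gives $\tau\le\mu$ for $n\le\rho\mu$.

Let $\rho$ be odd. If $n\le(\rho-1)\mu$, use the result for $\rho-1$. Combining $(\rho-1)/2$ copies of $(q+1,2)$ with one copy of $(\lceil q/2\rceil+1,1)$ saturates $(n,\rho)$ for all $n\ge\lfloor\rho\mu\rfloor+1$. For the remaining $n$, monotonicity gives $\tau\le(\lfloor\rho\mu\rfloor+1)/\rho\le\mu+1/\rho$.
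\end{IEEEproof}

Next, we bound the pool size that saturation requires.

\begin{claim}\label{claim:beta}
Let $\rho=1$.
\begin{enumerate}
\item If $n<q$ and $\tau(\beta)=n$, then $\beta\ge\frac n{n-1}\log\frac qn$.
\item If $n\ge q$ and $n_0=q\lfloor n/q\rfloor$, then $\tau(\beta)=n$ for every $\beta\ge(q-1)\frac{\log(n_0+1)}{n_0-1}$.
\end{enumerate}
\end{claim}
\begin{IEEEproof}
A row that fits in $(n+\delta)L$ cycles of $\bfp_q$ is determined by the cycles it uses and their owners. There are at most $2^{\varepsilon L}n^{nL}$ such rows, where $\varepsilon\to0$ as $\delta\to0$. The pool contains at most $M^n2^{\varepsilon L}(n/q)^{nL}$ of them in expectation. If $\tau(\beta)=n$, this number must be at least $m/4$ for large $L$, which gives the first part.

For the second part, take $n_0$ strands of length $B$. Choose their symbols at each position independently, as a uniformly random arrangement of $n_0/q$ copies of $\Sigma_q$. Each position takes exactly $n_0$ cycles. The balanced composition is the most likely of at most $(n_0+1)^{q-1}$ compositions, so $D\le B(q-1)\log(n_0+1)$. Apply Theorem~\ref{thm:formula} with $B\to\infty$, and then Lemma~\ref{lem:combine}.
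\end{IEEEproof}

For example, DNA rows of length $1024$ are saturated at $\beta=0.03$.

\begin{remark}
Suppose that the machine follows the periodic complex sequence of~\cite{MGY1}, with $w$ symbols per cycle, where $w\mid q$ and $w<q$. This sequence cycles through $q/w$ disjoint classes of symbols, and whether a row fits depends only on the classes of its symbols. Hence $\tau(\beta)$ equals its value for an alphabet of size $q/w$. For this sequence and $\rho=1$, the threshold is $2n\ge q/w+2$.
\end{remark}

\subsection{Information Rate}
Finally, we solve Problem~\ref{prob:rate}. The next lemma shows that $o(1)$ redundant bits per strand remove the need to discard strands.

\begin{lemma}\label{lem:code}
If $0<\beta<\log q$ and $\lambda>\tau(\beta)$, then
$$N(L,\lfloor\lambda L\rfloor)\ge2^{-o(M)}\binom{q^L}{M}.$$
\end{lemma}
\begin{IEEEproof}
Fix $\delta>0$, and draw $M'=n\lceil(1+\delta)m\rceil$ independent uniform strands. By Theorem~\ref{thm:formula} and Lemma~\ref{lem:cover}, with probability tending to $1$ they contain $(1+\delta/2)m$ disjoint rows with $T\le\lambda L$. The expected number of equal pairs of strands is at most $M'^2q^{-L}=o(m)$. After removing the rows that contain a repeated strand, at least $m$ rows remain with probability tending to $1$. So the list contains one of the sets counted by $N$ with probability at least $1/2$.

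A fixed $M$-set is contained in the list with probability at most $\binom{M'}{M}M!\,q^{-LM}\le\binom{M'}{M}/\binom{q^L}{M}$. Therefore
$$N(L,\lfloor\lambda L\rfloor)\ge\frac12\binom{q^L}{M}\Big/\binom{M'}{M}.$$
Since $\log\binom{M'}{M}\le M'H_2(M/M')$ and $\delta$ is arbitrary, the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{thm:rate}
Let $q,n\ge2$, $\rho=1$, and $0<\beta<\log q$.
\begin{enumerate}
\item If $2n\ge q+2$ and $\beta>\beta_0(q)$, then $R(\beta)=R^*(\beta)=\log q-\beta$. For $q=4$, it suffices that $\beta>3/2$.
\item If $2n\le q+1$, then $R^*(\beta)<\log q-\beta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:code} gives $R(\beta)\ge n(\log q-\beta)/\tau(\beta)$. The first part follows from Theorem~\ref{thm:threshold} and~\eqref{eq:full}.

For the second part, note that $n\le\mu$, and take $c$ from Lemma~\ref{lem:obstruction}. If $T>(\mu+c)L$, then
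$$\frac{\log N^*(L,T)}{mT}\le\frac n{n+c}(\log q-\beta)+o(1).$$
If $nL\le T\le(\mu+c)L$, then every counted set has at least $m$ strands in $\cE_{\bfs}$, for some $\bfs$ of length $\lfloor(\mu+c)L\rfloor$. Counting ordered lists gives
$$N^*(L,T)\le q^{(\mu+c)L}\,2^M\,2^{-cLm}\,\frac{q^{LM}}{M!}.$$
The ratio is then at most $\max\{0,\log q-\beta-c/n\}+o(1)$. Both bounds stay strictly below $\log q-\beta$.
\end{IEEEproof}

\section{Conclusion and Future Work}
For sufficiently large unordered pools and $n\ge2$, a machine that offers one symbol per cycle can keep almost every row busy in almost every cycle exactly when $2n\ge q+2$. In that regime, offering more symbols per cycle does not raise the information rate. For even $\rho$ and sufficiently large pools, we found the optimal synthesis time for every row length.

Three questions remain open. First, we do not know the smallest $\beta$ at which saturation occurs. For $q=4$ and $n=3$, it lies between $0.62$ and $1.5$. Second, in the exceptional interval of Theorem~\ref{thm:rho}, the time is determined only to within $1/\rho$ cycles per position. It exceeds $\mu$ when $\rho=1$, and we do not know whether it does so for odd $\rho\ge3$. Third, our codes come from a counting argument, and efficient encoders for them have yet to be found.

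\end{document}
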